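\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\D}{\mathbf{D}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rb}{\overline{\mathbf{R}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\at}{\mathbf{a}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{The Sample Complexity of Dictionary Learning from Very Sparse Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Very sparse random projections let a learner read only a fraction $\gamma$ of each training signal. We ask how many signals are then needed to learn a dictionary of $K$ atoms from $T$-sparse data, with no assumption on the atoms or on the distribution of the coefficients. For noiseless data, $O(T\log(2K/T))$ measurements per signal suffice, and as $\gamma\to0$ with the other parameters fixed, the worst-case number of signals is $\gamma^{-T\log_2(K/T)\pm O(T)}$. The lower bound assumes $K\ge10T$, dimension at least $3T\log_2(K/T)$, and an output that represents all but a $1/(4K)$ fraction of the signals. With a logarithmic factor more measurements, we prove for every $\gamma\le1$ the upper bound $(C/\gamma)^{2T\log_2(K/T)+O(T)}$, times a factor nearly linear in the dimension and polynomial in the inverse accuracy. Under standard identifiability conditions, the true atoms are recovered exactly. A weaker bound holds for bounded signals with bounded noise. The results are statistical: our estimators are not computationally efficient.
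\end{abstract}

\section{Introduction}

The sparse signal model describes each data vector as a combination of $T$ out of $K$ atoms, and dictionary learning is the task of finding those atoms. Standard algorithms such as K-SVD \cite{KSVD} visit every entry of the data many times. For large or distributed datasets, this access can be the dominant cost.

Pourkamali-Anaraki, Becker and Hughes \cite{PBH} proposed to learn from very sparse random projections instead. A signal in $\RR^p$ is replaced by $m$ signed sums, and each entry joins each sum with probability $1/s$. The expected fraction of entries read is at most the compression factor $\gamma=m/s$. Their stated goal is a guarantee for recovering the true dictionary. Their theorem covers one step of a special case, the K-means center update with known cluster assignments. There, the number of samples needed grows only linearly in $1/\gamma$.

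In this paper, we treat the full learning problem, for arbitrary dictionaries and arbitrary coefficient distributions. The governing quantity is
\begin{equation}\label{eq:d}
d=T+1+\log_2\tbinom KT=T\log_2(K/T)+O(T).
\end{equation}

Our first contribution is a set of upper bounds. For noiseless data and fixed accuracy, $O(d\log(2/\gamma))$ measurements of each of $p\,(C/\gamma)^{2d}$ signals suffice, up to logarithmic factors in the number of signals. For fixed $T$ and $\gamma$, this is polynomial in $K$. A second estimator needs only $\lceil d\rceil$ measurements per signal and lowers the exponent to $\lceil d\rceil$, at the price of a larger constant depending on $K$, $T$ and the accuracy. We also obtain exact recovery of identifiable dictionaries, and a weaker guarantee for bounded signals with bounded noise.

Our second contribution is a lower bound with exponent $d-O(T)$. It holds when $K\ge10T$ and $p\ge3T\log_2(K/T)$, for every learner whose dictionary represents all but a $1/(4K)$ fraction of the signals. It constrains the number of distinct projection matrices even if signals are unlimited. In this range, the worst-case price of compression as $\gamma\to0$ is therefore
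\[
\gamma^{-T\log_2(K/T)\pm O(T)}.
\]

\section{Prior Work on Compressive Dictionary Learning}

Learning a sparsifying basis from compressed data was introduced as blind compressed sensing \cite{GE}. Later work varied the projection across signals and gave algorithms \cite{CKSVD} and uniqueness results \cite{AR}. Spiky data can be flattened by a randomized transform before entries are sampled \cite{PB}, but that transform reads the whole signal.

The closest guarantees concern missing entries. Eriksson, Balzano and Nowak \cite{EBN} complete matrices whose columns lie in a union of incoherent subspaces. Nguyen, Soni and Hegde \cite{NSH} approximate a dictionary in polynomial time from $\widetilde O(KT/\gamma^4)$ signals sampled at rate $\gamma$ and $\widetilde O(K)$ complete signals. They assume incoherent, well-spread atoms and uniformly random supports. These results do not describe the cost of compression when such assumptions fail.

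Our proofs use ideas from population recovery, where a distribution on binary strings is learned through erasures or noise \cite{DRWY,WY,MS}. For unrestricted support and small retention rate $\gamma$, accuracy $\epsilon$ there costs $\epsilon^{-\Theta(1/\gamma)}$ samples \cite{DOS,PSW}. The alternating sign in Lemma~\ref{lem:half} is the estimator of \cite{DRWY} at rate $1/2$. Lemma~\ref{lem:zero} combines a polynomial with a filter that suppresses distant points, a strategy from \cite{LZ,DST}. Our setting differs in that the signals range over a continuum, and a measurement reveals only a sum of entries. Selection by pairwise tests \cite{DL} and the counting of sign patterns \cite{GJ} are standard.

We now fix the model. Let $1\le T<K$. For $\D\in\RR^{p\times K}$, the set
\[
U(\D)=\{\D\mathbf c:\|\mathbf c\|_0\le T\}
\]
is a union of $\binom KT$ subspaces. A matrix is \emph{sparse-Bernoulli} if its entries are independent, equal to each of $\pm1$ with probability $1/(2s)$, and zero otherwise. The signals $\x_1,\dots,\x_n$ are i.i.d.\ from an unknown distribution $P$. The learner sees the \emph{sketches} $(\R_i,\y_i)$, where $\y_i=\R_i^\top\x_i$ and the $\R_i$ are independent $p\times m$ sparse-Bernoulli matrices, independent of the signals. The compressive K-SVD (CK-SVD) algorithm of \cite{CKSVD,PBH} seeks to minimize
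\begin{equation}\label{eq:cksvd}
\sum_{i=1}^n\ \min_{\uu\in U(\D)}\|\y_i-\R_i^\top\uu\|_2^2 .
\end{equation}

Throughout, $\gamma=m/s\le1$ and $\epsilon,\delta\in(0,1/2)$. We write $\log$ for $\log_2$, and $C$ for a sufficiently large absolute constant that may change between occurrences.

An \emph{information set} of a subspace $V\subset\RR^J$ is a set $B\subset J$ such that $\z\mapsto\z_B$ is a bijection from $V$ to $\RR^B$. We call it \emph{dominant} if it maximizes the absolute value of the corresponding minor in a basis matrix of $V$. By Cramer's rule, every coordinate on $V$ is then a combination of the coordinates in $B$ with coefficients in $[-1,1]$.

\section{Initial Theoretical Analysis: Known Subspaces}

We begin with signals in a known union of subspaces. Even then a sketch need not determine its signal, because two signals may differ only in unread entries. The sketch can nevertheless be inverted on average if negative weights are allowed.

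\begin{thm}\label{thm:inv}
Let $U\subset\RR^p$ be a union of $N$ subspaces of dimension at most $T$, and put $d=T+\log N$. Let $0<\beta<1/2$ and $m\ge C(d\log(2/\gamma)+\log(1/\beta))$. There is a function $\varrho:U\to[6^{-T},1]$, and a randomized rule that maps any sketch to a point $\hat\x\in U$ and a weight $w$ with $|w|\le(C/\gamma)^d$, such that
\begin{equation}\label{eq:inv}
\big|\E[wf(\hat\x)]-\varrho(\x)f(\x)\big|\le\beta
\end{equation}
for every signal $\x\in U$ and every measurable $f:U\to[-1,1]$.

Consequently, if $m\ge Cd\log(2/\gamma)$, any distributions $P,Q$ on $U$ and the laws $P_\gamma,Q_\gamma$ of their sketches satisfy
\begin{equation}\label{eq:tv}
\TV(P_\gamma,Q_\gamma)\ge(\gamma/C)^d\,\TV(P,Q).
\end{equation}
\end{thm}

Neither the dimension $p$ nor the angles between the subspaces enter these bounds. The proof has two ingredients. Discarding half of the measurements costs a factor $2^d$, and $O(s)$ measurements can be inverted at cost $C^d$.

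\subsection{Halving the Number of Measurements}

Call $G\subset\RR^J$ a \emph{$T$-graph} if $\z\mapsto\z_B$ is injective on $G$ for some $B\subset J$ with $|B|\le T$. Call $Z\subset\RR^J$ an \emph{$(N,T)$-set} if every coordinate projection $Z_S$, $S\subset J$, is a union of $N$ $T$-graphs. A union of $N$ subspaces of dimension at most $T$ is an $(N,T)$-set.

\begin{lem}\label{lem:half}
Let $Z\subset\RR^J$ be an $(N,T)$-set. Let $S$ contain each element of $J$ independently with probability $2^{-j}$. There is a randomized rule mapping $(S,\z_S)$ to $\hat\z\in Z$ and a weight $w$, with $|w|\le(N2^T)^j$ on every input, such that $\E[wf(\hat\z)]=f(\z)$ for all $\z\in Z$ and all bounded $f$.
\end{lem}

\begin{proof}
Let $j=1$. Write $Z$ as a union of $T$-graphs $G_1,\dots,G_N$ with coordinate sets $B_1,\dots,B_N$. Remove from each graph the earlier ones, so that they are disjoint. Choose $i$ uniformly. If $B_i\subset S$ and some $\hat\z\in G_i$ agrees with $\z$ on $B_i$, output this unique point with weight
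\[
w=N\,2^{|B_i|}\,(-1)^{\#\{l\in S:\ \hat z_l\ne z_l\}}.
\]
Otherwise set $w=0$. Given $i$ and the event $B_i\subset S$, the point $\hat\z$ does not depend on $S$. The sign then has mean $1$ if $\hat\z=\z$ and mean $0$ otherwise. Exactly one $G_i$ contains $\z$, so $\E[wf(\hat\z)]=f(\z)$.

For general $j$, realize $S$ as the end of a chain $J=S_0\supset\dots\supset S_j=S$ in which each step keeps each element with probability $1/2$. The rule draws the chain from its conditional law given $S$. Each $Z_{S_{i-1}}$ is again an $(N,T)$-set. For $i=j,\dots,1$, apply the one-step rule for $Z_{S_{i-1}}$ to the current vector on $S_i$, and multiply the weights.

To compute the mean, let $f_0=f$. Let $f_i(\mathbf a)$ be the mean of $wf_{i-1}(\hat\z)$ when step $i$ receives $(S_i,\mathbf a)$. The function $f_i$ depends on the chain only through $S_1,\dots,S_i$. The case $j=1$ gives
\[
\E[f_i(\z_{S_i})\mid S_1,\dots,S_{i-1}]=f_{i-1}(\z_{S_{i-1}}),
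\]
and hence $\E f_j(\z_S)=f(\z)$.
\end{proof}

\subsection{Testing for Zero}

To verify a candidate signal, we must test whether its residual $\vv$ is zero. Checking that all measurements of $\vv$ vanish takes about $sb$ columns to reach error $2^{-b}$. This would add a factor $d^d$ to Theorem~\ref{thm:inv}. A signed test needs only $O(s+b)$ columns, because it can exploit the fact that $\|\vv\|_0$ is an integer.

\begin{lem}\label{lem:zero}
Let $s\ge4$, let $b\ge1$ be an integer, and put $M_1=8\lceil s+b\rceil$. There is a function $\zeta:\RR^{8M_1}\to[-1,1]$ with $\zeta(\mathbf 0)=1$ such that
\[
|\E\,\zeta(\R^\top\vv)|\le2^{-b}\quad\text{for all }\vv\ne\mathbf 0,
\]
where $\R$ is sparse-Bernoulli with $8M_1$ columns. The value $\zeta(\y)$ depends only on which signed sums of at most $b$ entries of $\y$ vanish.
\end{lem}

\begin{proof}
Write $\langle\phi\rangle=\lim_{X\to\infty}\frac1{2X}\int_{-X}^X\phi(\omega)\,d\omega$. This mean exists for uniform limits of trigonometric sums, which include all functions below. For $\vv\ne\mathbf0$ and a sparse-Bernoulli column $\rr$, put
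\[
\psi(\omega)=\E[1-\cos(\omega\rr^\top\vv)]
=1-\prod_i\Big(1-\frac{1-\cos\omega v_i}{s}\Big).
\]
Then $\psi\ge0$ and $\sup\psi<1$. Let $q_k=\langle\psi^k\rangle$, and note that $q:=q_1=\PP(\rr^\top\vv\ne0)$. Define
\[
F(t)=\sum_{k\ge1}\frac{q_kt^k}{k}=-\langle\ln(1-t\psi)\rangle .
\]
By the product formula, $F(1)=a\|\vv\|_0$, where
\[
a=-\langle\ln(1-(1-\cos\omega)/s)\rangle\ge1/s .
\]
Therefore
\[
h(t)=\frac{\sin(\pi F(t)/a)}{\pi F(t)/a}=\sum_{i\ge0}h_it^i
\]
satisfies $h_0=1$ and $h(1)=0$.

\emph{Truncation.} If $|t|\sup\psi\le1/2$, then $|F(t)|\le2|t|q$. Since $|\sin z/z|\le e^{|z|}$, Cauchy's estimate gives $|h_i|\le\rho^{-i}e^{2\pi s\rho q}$ whenever $\rho\sup\psi\le1/2$.

If $\|\vv\|_0\le s/8$, then $\psi\le1/4$. Taking $\rho=2$ gives
\[
\Big|\sum_{i\le b}h_i\Big|=\Big|\sum_{i>b}h_i\Big|\le2^{-b}e^{4\pi sq}.
\]
If $\|\vv\|_0>s/8$, taking $\rho=1/2$ gives $|\sum_{i\le b}h_i|\le2^{b+1}e^{\pi sq}$. In this case $q\ge(1-e^{-1/8})/2>1/18$. Indeed, when $\rr$ meets the support of $\vv$, flipping one sign shows that $\rr^\top\vv\ne0$ with probability at least $1/2$.

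Since $7M_1\ge56(s+b)$, both cases yield
\begin{equation}\label{eq:filter}
(1-q)^{7M_1}\Big|\sum_{i\le b}h_i\Big|\le2^{-b}.
\end{equation}

\emph{Estimation.} The coefficient $h_i$ is a fixed linear combination of monomials $q_{k_1}\cdots q_{k_r}$ with $k_1+\dots+k_r=i$. Compare $\sin z/z$ with $e^z$ coefficientwise. For $i\le b$, the absolute values of the coefficients in this combination sum to at most
\[
[t^i](1-t)^{-\pi s}\le(\pi s+b)^i/i!\,.
\]
Given $M_1$ measurements $y_l=\rr_l^\top\vv$ and disjoint index sets $I_1,\dots,I_r$ of sizes $k_1,\dots,k_r$, the product
\begin{equation}\label{eq:prod}
\prod_{\nu=1}^r\Big\langle\prod_{l\in I_\nu}(1-\cos\omega y_l)\Big\rangle
\end{equation}
is an unbiased estimate of the monomial. It lies in $[0,2^i]$, and it vanishes unless all $i$ measurements used are nonzero.

Average \eqref{eq:prod} over all choices of the index sets. If $\mu$ of the $M_1$ measurements are nonzero, the average is at most $(2\mu/M_1)^i$. As $M_1\ge2(\pi s+b)$, we obtain an unbiased estimate $\hat h$ of $\sum_{i\le b}h_i$ with $|\hat h|\le\sum_i\mu^i/i!=e^\mu$.

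Now take $\y\in\RR^{8M_1}$. Compute $\hat h$ from $M_1$ of its entries, and multiply by the indicator that the other $7M_1$ entries vanish. Let $\zeta(\y)$ be the average of this quantity over all choices of the $M_1$ entries. Its mean is bounded by \eqref{eq:filter}, and $\zeta(\mathbf0)=1$.

If $\|\y\|_0=\mu$, the indicator equals one for at most a fraction $8^{-\mu}$ of the choices, so $|\zeta|\le(e/8)^\mu\le1$. Finally, expanding the cosines shows that \eqref{eq:prod} depends only on which signed sums vanish.
\end{proof}

\subsection{Inverting the Sketch}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Write $U=V_1\cup\dots\cup V_N$ and put $b=\lceil\log(2N/\beta)\rceil$. The hypothesis gives $\max(4,T,b)\le m\le s$. Let $\Rb=[\R',\R'']$ be sparse-Bernoulli, where $\R'$ has $T\lceil s/T\rceil$ columns and $\R''$ has $8M_1$. The total number $M$ of columns satisfies $m\le M\le Cs$.

\emph{Injectivity.} A column is orthogonal to a given subspace of dimension $r$ with probability at most $(1-1/s)^r$. Indeed, orthogonality prescribes its entries on an information set once the other entries are fixed.

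Split $\R'$ into $T$ groups of $\lceil s/T\rceil$ columns. If the groups seen so far have a kernel of dimension $r\ge1$ in $V_i$, the next group shrinks it with probability at least $1-e^{-r/T}\ge r/(2T)$. So $\R'^\top$ is injective on $V_i$ with probability
\[
\varrho_i\ge T!/(2T)^T\ge6^{-T}.
\]
Let $\varrho(\x)=\varrho_i$ for the first $i$ with $\x\in V_i$.

\emph{Inversion from $M$ columns.} Suppose that $\z=\Rb^\top\x$ is known. Choose $i$ uniformly. If $\R'^\top$ is injective on $V_i$, let $\hat\x\in V_i$ be the point whose measurements agree with $\z$ on an information set of $\R'^\top V_i$. If also $\hat\x\notin V_1\cup\dots\cup V_{i-1}$, set
\[
w=N\zeta(\R''^\top\x-\R''^\top\hat\x).
\]
In all other cases set $w=0$.

The first $V_i$ containing $\x$ contributes $\varrho(\x)f(\x)$ to $\E[wf(\hat\x)]$, and later subspaces containing $\x$ contribute nothing. If $\x\notin V_i$, then $\x-\hat\x$ is nonzero and independent of $\R''$. By Lemma~\ref{lem:zero}, such a subspace contributes at most $2^{-b}$ in absolute value. Thus \eqref{eq:inv} holds with error $N2^{-b}\le\beta/2$.

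\emph{Reduction to $m$ columns.} Let $j$ be the least integer with $M2^{-j}\le m/6$, so that $2^j\le C/\gamma$. Let $S\subset\{1,\dots,M\}$ be sampled at rate $2^{-j}$. Given $\Rb$, apply Lemma~\ref{lem:half} to $Z=\Rb^\top U$, feed its output to the preceding rule, and multiply the weights. The mean is unchanged, the weight is at most $\Lambda=N2^{jd}\le(C/\gamma)^d$, and only $\z_S$ is used.

If $|S|\le m$, the learner can run this procedure. It places $|S|$ of its actual columns in the positions $S$ and generates the other columns of $\Rb$ itself. If $|S|>m$, it sets $w=0$. By Chernoff's bound this has probability at most $2^{-m}$, so the mean changes by at most $\Lambda2^{-m}\le\beta/2$. This proves \eqref{eq:inv}.

For \eqref{eq:tv}, take $\beta=6^{-T}/2$ and let $f=\pm1$ according to a Hahn decomposition of $P-Q$. The means of $wf(\hat\x)$ under $P$ and $Q$ differ by at least $6^{-T}\TV(P,Q)$ and by at most $2\Lambda\TV(P_\gamma,Q_\gamma)$.
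\end{proof}

\section{Learning an Unknown Dictionary}

We now return to the learning problem. Two dictionaries together give $N=2\binom KT$ subspaces, and we use this value from here on. Then $d=T+\log N$ agrees with \eqref{eq:d}.

\begin{thm}\label{thm:main}
Let $\D^*\in\RR^{p\times K}$ be any dictionary and $P$ any distribution on $U(\D^*)$. Put $m_0=d\log(2/\gamma)+\log(1/\epsilon)$. Assume one of the following:
\begin{enumerate}
\item[(a)] $m\ge Cm_0$ and $n\ge(C/\gamma)^{2d}\,\epsilon^{-2}m_0\,p\log(ns/\delta)$;
\item[(b)] $m\ge\lceil d\rceil$ and $n\ge(K/\epsilon)^{Cd^2}\gamma^{-\lceil d\rceil}\,p\log(ns/\delta)$.
\end{enumerate}
There is an estimator $\hat\D\in\RR^{p\times K}$, based on the $n$ sketches, such that with probability at least $1-\delta$,
\[
P\big(\x\notin U(\hat\D)\big)\le\epsilon .
\]
\end{thm}

When complete signals identify the atoms, in the following standard sense, the sketches identify them too.

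\begin{cor}\label{cor:exact}
In Theorem~\ref{thm:main}, suppose that any $\min(2T,K)$ atoms of $\D^*$ are linearly independent. Suppose that for each set $I$ of $T$ atoms, with span $V_I$, we have $P\ge\alpha P_I$ for a distribution $P_I$ on $V_I$ that gives no mass to proper subspaces. If $\epsilon<\alpha$, then with probability at least $1-\delta$, $\hat\D$ equals $\D^*$ up to the order and scaling of its columns.
\end{cor}

\begin{proof}
Each $P_I$ gives positive mass to $U(\hat\D)$, so each $V_I$ is one of the subspaces of $\hat\D$. The $\binom KT$ spaces $V_I$ are distinct, so they are all of its subspaces. Hence every atom of $\hat\D$ is nonzero and lies in at least $\binom{K-1}{T-1}$ of them.

A vector whose unique $T$-sparse representation in $\D^*$ has $r$ terms lies in exactly $\binom{K-r}{T-r}$ of the $V_I$. Since $T<K$, this forces $r=1$. Finally, every true atom occurs, because each $V_I$ is spanned by atoms of $\hat\D$.
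\end{proof}

The next theorem allows bounded noise, which may depend on the signal in any way. Its error is linear in the noise level, and its exponent does not depend on that level.

\begin{thm}\label{thm:noise}
Let $\sigma\in(0,1]$ be known. Suppose that, for some $\D^*\in\RR^{p\times K}$, almost every signal satisfies $\|\x\|_2\le1$ and $\dist(\x,U(\D^*))\le\sigma$. Put $k=\lceil T\log(136K^2)\rceil$. Assume $m\ge C(k\log(k/\gamma)+\log(1/\epsilon))$ and
\[
n\ge(Ck/\gamma)^{4k}\,\epsilon^{-2}\,p\log\frac{p}{\sigma\delta}.
\]
There is an estimator $\hat\D\in\RR^{p\times K}$ such that, with probability at least $1-\delta$,
\[
P\big(\dist(\x,U(\hat\D))>A\sigma\big)\le\epsilon,
\qquad A=\frac{CsK^2k^2}{\gamma^2\epsilon}.
\]
\end{thm}

In \cite{PBH}, the signals are split into $L$ blocks, each sharing one matrix. Taking one signal per block shows that both theorems hold with $L$ in place of $n$.

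\subsection{Dictionary Selection}

Let $\err(\D)$ denote the probability that the theorem in question bounds, and let $\mathcal F$ be a family of dictionaries containing a reference dictionary $\D^\circ$. For each ordered pair in $\mathcal F$ we will construct a randomized statistic $g_{\D,\D'}$ of one sketch. It measures evidence for $\D$ against $\D'$ and satisfies
\begin{equation}\label{eq:test}
\E g_{\D,\D^\circ}\le\beta,\qquad
\E g_{\D^\circ,\D}\ge\varrho_0\err(\D)-\beta
\end{equation}
for all $\D\in\mathcal F$, where $\varrho_0>0$ and $\beta=\varrho_0\epsilon/4$.

Write $\bar g$ for the average over the $n$ sketches. The estimator returns any $\hat\D\in\mathcal F$ with
\[
\sup_{\D\in\mathcal F}\bar g_{\D,\hat\D}\le2\beta .
\]
Suppose all averages are within $\beta$ of their means. Then $\D^\circ$ qualifies, and every qualifying $\hat\D$ has $\varrho_0\err(\hat\D)-2\beta\le2\beta$, that is, $\err(\hat\D)\le\epsilon$. It remains to construct the statistics and to show that their averages converge uniformly.

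For the latter we use two published facts.

\emph{Sign patterns} \cite{Warren,GJ}. A list of $H$ real polynomials of degree at most $\Delta$ in $v$ variables has at most $(8eH\Delta)^v$ sign patterns in $\{-,0,+\}^H$.

\emph{Uniform deviations} \cite[Thm.~3]{Haussler}. Consider a suitably measurable class of functions with $|g|\le B$ and $\E|g|\le B_0$, having at most $G$ distinct restrictions to any $2n$ points. For $\beta\le B_0$,
\begin{equation}\label{eq:uc}
\PP\big(\sup_g|\bar g-\E g|>\beta\big)\le8G\exp\Big(-\frac{\beta^2n}{CBB_0}\Big).
\end{equation}
This is the cited relative deviation bound, applied to the positive and negative parts of $g$ with $\nu=B_0$ and $\alpha=\beta/(8B_0)$. We apply it only to semialgebraic classes, which meet its measurability condition.

\subsection{Noiseless Signals}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mathcal F=\RR^{p\times K}$ and $\D^\circ=\D^*$. For a pair $\theta=(\D,\D')$, let $U=U(\D)\cup U(\D')$ and let $f$ be the indicator of $U\setminus U(\D')$. If either member of the pair is $\D^*$, then all signals lie in $U$.

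\emph{Statistic for (a).} Let $g_\theta=wf(\hat\x)$, with the rule of Theorem~\ref{thm:inv}. Then \eqref{eq:test} holds with $\varrho_0=6^{-T}$, and we may take $B=B_0=(C/\gamma)^d$.

\emph{Statistic for (b).} Put $t=\lceil d\rceil$, $\varrho_0=3/4$ and $M=\lceil8Ks\rceil$. Place the $m$ actual columns at a uniformly random $m$-subset $S$ of $M$ positions, and generate the other columns to form $\Rb$.

The span $E$ of $U$ has dimension at most $2K$. Each column shrinks a nonzero kernel with probability at least $1/s$. By Markov's inequality, $\Rb^\top$ is injective on $E$ with probability at least $3/4$. If it is not, set $g_\theta=0$.

Otherwise, let $J$ be an information set of $\Rb^\top E$, so that $|J|\le2K$. The map $\x\mapsto\z=(\Rb^\top\x)_J$ identifies $U$ with an $(N,T)$-set $Z$, and we regard $f$ as a function on $Z$.

Let $\gamma_0=2^{-j}$ be the largest power of two with $(2K)^{t+1}\gamma_0\le\beta$. Let $\mu_0$ be the law of a subset of $J$ sampled at rate $\gamma_0$. Under $\mu_0$, Lemma~\ref{lem:half} estimates $f(\z)$ without bias, with weight at most $\gamma_0^{-t}$. Discarding subsets with more than $t$ elements introduces a bias of at most
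\[
\gamma_0^{-t}(2K\gamma_0)^{t+1}\le\beta .
\]

The learner observes the subset $I=S\cap J$, which has a different law $\mu_1$. For $|I|\le t\le m$, we have $\PP(I\subset S)\ge(m/(eM))^t$. Given $I\subset S$, the expected number of further elements of $S$ in $J$ is at most $2Km/M\le1/4$. Hence $\mu_1(I)\ge(\gamma/(50K))^t$.

Run the rule of Lemma~\ref{lem:half} on $(I,\z_I)$ and set
\[
g_\theta=\mathbf 1\{|I|\le t\}\,\frac{\mu_0(I)}{\mu_1(I)}\,wf(\hat\z).
\]
By a change of measure, \eqref{eq:test} holds. For all signals, whether or not they lie in $U$, we may take
\[
B_0=\gamma_0^{-t},\qquad B=\gamma_0^{-t}(50K/\gamma)^t .
\]
Thus $BB_0\le(K/\epsilon)^{Cd^2}\gamma^{-t}$.

\emph{Uniform convergence.} The auxiliary randomness consists of generated columns, subsets of $\{1,\dots,M\}$ and subspace indices. It can be drawn independently of $\theta\in\RR^{2pK}$; in (b), the chain of Lemma~\ref{lem:half} is drawn on all $M$ positions and then restricted to $J$. Choose every basis and information set by the first nonzero minor of largest order, in a fixed ordering of minors. Now fix a sketch and its auxiliary randomness.

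In (a), the rule solves $j+1=O(\log(2/\gamma))$ linear systems of order at most $T$, whose matrices are linear in $\theta$. Each is specified by one of at most $(2M+2)^T$ choices of rows and columns. Given these choices, Cramer's rule expresses every intermediate vector by polynomials in $\theta$ of degree at most $(j+1)T$, over a common denominator. The value of $g_\theta$ is determined by tests of four kinds:
\begin{itemize}
\item whether a minor used to select a system vanishes;
\item whether two vectors agree in a given coordinate;
\item whether a vector lies in one of $N$ subspaces, which is decided by minors of order at most $T+1$ with rows chosen from at most $\max(M,p)$;
\item whether one of at most $(2M+1)^b$ signed sums vanishes.
\end{itemize}
Clear denominators and list these tests over all choices of systems. This shows that $g_\theta$ is determined by the signs of $H$ polynomials of degree at most $H$, where
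\[
\log H\le C(jT+b+d)\log(Mp)\le Cm_0\log(sp).
\]
In (b) the same count applies, with $j$ independent of $\gamma$, no signed sums, and at most $(2M+2)^{2K}$ further minors that select $J$. There $\log H\le(K/\epsilon)^{C}\log(sp)$.

In both cases $G\le(16enH^2)^{2pK}$. By \eqref{eq:uc}, it suffices that
\[
n\ge CBB_0\beta^{-2}\big(pK\log(nH)+\log(1/\delta)\big).
\]
Since $K\le2^d$ and $n\ge p$, this follows from (a) or (b).
\end{proof}

\subsection{Noisy Signals}

Noise destroys the equalities tested above. We restore them by rounding to a randomly shifted grid, and show that the rounded signals still form a set to which Lemma~\ref{lem:half} applies.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Put $\varrho_0=1/4$, so that $\beta=\epsilon/16$.

\emph{A finite family.} The entries of the orthogonal projector onto the span of at most $T$ independent atoms are ratios of polynomials of degree at most $2T$. Classify dictionaries by which sets of at most $T$ atoms are independent, and by how these entries compare with the multiples of $\sigma/p$ in $[-2,2]$. Let $\mathcal F$ contain one dictionary from each class. The sign pattern bound gives
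\[
\log|\mathcal F|\le CpK(d+\log(p/\sigma)).
\]
Within a class, corresponding projectors differ by at most $\sigma$ in operator norm. So the representative $\D^\circ$ of $\D^*$ satisfies $\dist(\x,U(\D^\circ))\le2\sigma$ almost surely.

\emph{An embedding.} Fix $\D,\D'\in\mathcal F$, with $U$ and $E$ as before. Let $\Rb$ be sparse-Bernoulli with $M=\lceil Csk\rceil$ columns.

We use the following theorem of Oliveira \cite{Oliveira}. Suppose a random vector $X\in\RR^q$ satisfies $\E(X^\top\vv)^4\le\kappa(\E(X^\top\vv)^2)^2$ for all $\vv$. Then the empirical second moment matrix of $C\kappa(q+\log(2/\delta'))$ independent copies dominates $\frac12\E XX^\top$ with probability at least $1-\delta'$.

For our columns, $\kappa\le s+3$. Apply the theorem on each of the at most $N^2$ sums of two subspaces of $U$. With probability at least $1/2$,
\begin{equation}\label{eq:embed}
\|\Rb^\top(\uu-\uu')\|_\infty\ge\frac{\|\uu-\uu'\|_2}{\sqrt{2s}}
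\quad\text{for all }\uu,\uu'\in U .
\end{equation}

\emph{Rounding.} Let $\Gamma=2^j$ be the least power of two with $M/\Gamma\le m/6$, so that $\Gamma\le Ck/\gamma$. Define
\begin{gather*}
\Lambda=\Gamma^{2k},\qquad \eta=\beta/(12K\Gamma^2),\\
\lambda=2\sigma\sqrt{2\ln(6M\Lambda/\beta)},\qquad \tau=\lambda/\eta .
\end{gather*}
Let $J$ be a dominant information set of $\Rb^\top E$, so that $|J|\le2K$. Let $\xi$ be uniform on $[0,1)^J$, and put
\[
\Phi(\x)=(\Rb^\top\x)_J/\tau+\xi .
\]
Call $\uu\in U$ \emph{regular} if $\lfloor\Phi_l(\uu)-\eta\rfloor\ne\lfloor\Phi_l(\uu)+\eta\rfloor$ for at most $k$ indices $l$. Let
\[
Z=\{\lfloor\z\rfloor:\|\z-\Phi(\uu)\|_\infty\le\eta\text{ for some regular }\uu\}.
\]

We claim that $Z$ is an $(N_1,T)$-set with $N_1=N(34K)^T2^k$. Fix $S\subset J$ and one subspace $V$ of $U$. Let $B\subset S$ be a dominant information set of $(\Rb^\top V)_S$. Once $\lfloor\z\rfloor_B$ is fixed, $\Phi_B(\uu)$ lies in a cube of side $2$. Each $\Phi_l(\uu)$, $l\in S$, is an affine function of $\Phi_B(\uu)$ and ranges over an interval of length at most $2T$.

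The integers $\lfloor\Phi_l(\uu)\pm\eta\rfloor$ are therefore determined by membership in at most $2(2T+1)\cdot2K\le12TK$ half-spaces of $\RR^B$. There are at most
\[
\sum_{i\le T}\binom{12TK}{i}\le(34K)^T
\]
membership patterns. For regular $\uu$, each pattern allows at most $2^k$ words $\lfloor\z\rfloor_S$. So each value on $B$ has at most $(34K)^T2^k$ completions, and the part of $Z_S$ coming from $V$ splits into that many $T$-graphs. This proves the claim. Since $N\le(2K)^T$, we have $N_12^T\le2^{2k}$.

\emph{The statistic.} For an integer word $\mathbf a$, let $f(\mathbf a)=0$ if some point of $\Phi(U(\D'))$ lies within $\ell_\infty$ distance $\eta$ of the cube $\mathbf a+[0,1]^J$. Let $f(\mathbf a)=1$ otherwise.

Sample $S\subset\{1,\dots,M\}$ at rate $1/\Gamma$, and simulate $\Rb$ as in the proof of Theorem~\ref{thm:inv}. Apply Lemma~\ref{lem:half} to the entries of $\lfloor\Phi(\x)\rfloor$ in $S\cap J$, and let $g_{\D,\D'}=wf(\hat\z)$. Set it to zero if $|S|>m$. Then $|g_{\D,\D'}|\le\Lambda$.

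Suppose $\|\x-\uu\|_2\le2\sigma$ with $\uu\in U$. Let $\mathcal G$ be the event that $\uu$ is regular and $\|\Rb^\top(\x-\uu)\|_\infty\le\lambda$. The first condition fails with probability at most $(4K\eta)^{k+1}\le\beta/(3\Lambda)$. By Hoeffding's inequality, the second fails with probability at most $\beta/(3\Lambda)$. Also $\PP(|S|>m)\le2^{-m}\le\beta/(3\Lambda)$. On $\mathcal G$ we have $\lfloor\Phi(\x)\rfloor\in Z$. Therefore
\[
\big|\E g_{\D,\D'}-\E[f(\lfloor\Phi(\x)\rfloor)\mathbf 1_{\mathcal G}]\big|\le\beta .
\]

If $\D'=\D^\circ$, choose $\uu\in U(\D')$. Then $f(\lfloor\Phi(\x)\rfloor)=0$ on $\mathcal G$, which gives the first half of \eqref{eq:test}.

If $\D=\D^\circ$, choose $\uu\in U(\D)$. With probability at least $1/4$, both $\mathcal G$ and \eqref{eq:embed} hold. If also $f(\lfloor\Phi(\x)\rfloor)=0$, then some $\uu'\in U(\D')$ has $\|\Phi(\uu)-\Phi(\uu')\|_\infty\le2$. Since $J$ is dominant, $\|\Rb^\top(\uu-\uu')\|_\infty\le4K\tau$, and so
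\[
\dist(\x,U(\D'))\le2\sigma+4K\tau\sqrt{2s}\le A\sigma .
\]
The last step uses $\ln(6M\Lambda/\beta)\le m+\ln(2M)\le Cs$. This gives the second half of \eqref{eq:test}.

By Hoeffding's inequality and a union bound over pairs, $n\ge C\Lambda^2\beta^{-2}\log(|\mathcal F|/\delta)$ sketches give uniform convergence. The assumed bound on $n$ implies this.
\end{proof}

\section{Lower Bound}

We finish with a synthetic dataset on which every learner is slow. It rests on the classical fact that the even and odd vertices of a cube look alike once a coordinate is hidden. The atoms compute the parity of a cube of dimension about $T\log(K/T)$, using auxiliary coordinates that cancel in the signal.

\begin{thm}\label{thm:lower}
Let $K\ge10T$, $p\ge3T\log(K/T)$ and $\ell=\lfloor\log(K/(5T))\rfloor$. Suppose that any number of signals is sketched in $L$ blocks, with one independent matrix per block. Suppose an estimator $\hat\D\in\RR^{p\times K}$ achieves $P(\x\notin U(\hat\D))\le1/(4K)$ with probability at least $2/3$, for every $\D^*\in\RR^{p\times K}$ and every $P$ on $U(\D^*)$. Then
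\[
L\ge\tfrac16\,\gamma^{-T\ell}.
\]
\end{thm}

\begin{proof}
\emph{The cube.} Take coordinate vectors $\mathbf e_1,\dots,\mathbf e_T$ (markers) and $\mathbf g_1,\dots,\mathbf g_{T-1}$ (links), together with $T$ groups of $\ell$ further coordinates. Put $\mathbf g_0=\mathbf g_T=\mathbf0$. For $u\in\{0,1\}^\ell$, let $u^{(i)}$ be $u$ placed in group $i$, and let $\chi(u)$ be its parity. Define the atoms
\[
\at(i,u,b)=\mathbf e_i+u^{(i)}-b\,\mathbf g_{i-1}+(b\oplus\chi(u))\,\mathbf g_i ,
\]
where $b\in\{0,1\}$, and $b=0$ when $i=1$. There are $(2T-1)2^\ell$ of them, and no two are parallel.

Each \emph{vertex} $\sum_i(\mathbf e_i+u_i^{(i)})$ equals $\sum_i\at(i,u_i,b_i)$, where $b_i$ is the total parity of $u_1,\dots,u_{i-1}$. This is its only $T$-sparse representation. The markers force one atom per group with coefficient one, the groups determine the $u_i$, and the links determine the $b_i$.

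Call a vertex \emph{special} if its representation uses $\at^*=\at(T,0,0)$. Special vertices have even total parity, and they form at least a fraction $2^{-\ell}$ of the even vertices.

\emph{Two distributions.} Take two copies of this construction on disjoint coordinates. Let $F$ consist of all their atoms except the two copies $\at_1^*,\at_2^*$ of $\at^*$. Pad $F$ with pairwise nonparallel vectors in two new coordinates until $|F|=K-T-1$. Let $\mathbf f_1,\dots,\mathbf f_T$ be $T$ further coordinate vectors. In total we use $T(2\ell+5)\le p$ coordinates.

Let $\nu$ be the uniform mixture of the standard Gaussian laws on the $K-T$ subspaces
\[
\operatorname{span}(\mathbf f_1,\dots,\mathbf f_T),\quad
\operatorname{span}(\at,\mathbf f_1,\dots,\mathbf f_{T-1})\ \ (\at\in F).
\]
Let $E_i$ and $O_i$ be uniform on the even and odd vertices of copy $i$, and put
\[
P_1=\tfrac12\nu+\tfrac14(E_1+O_2),\qquad P_2=\tfrac12\nu+\tfrac14(O_1+E_2).
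\]
The signals of $P_i$ are $T$-sparse in the $K$ atoms $F\cup\{\mathbf f_1,\dots,\mathbf f_T,\at_i^*\}$.

\emph{No dictionary serves both.} Suppose $\hat\D$ has error at most $1/(4K)$ under both distributions. Each Gaussian component has weight greater than $1/(2K)$, so its subspace is spanned by $T$ atoms of $\hat\D$.

Now delete the coordinates $\mathbf f_1,\dots,\mathbf f_T$. Then $T$ atoms of $\hat\D$ become zero, and $K-T-1$ others become nonzero multiples of the elements of $F$. Only one further atom $\at$ remains.

The special vertices of copy $i$ have mass at least $2^{-\ell}/4>1/(4K)$ under $P_i$. So some special vertex $\x_i$ of each copy is $T$-sparse in $F\cup\{\at\}$. Neither is $T$-sparse in $F$, so both use $\at$.

Eliminating $\at$ writes $\x_1-c\,\x_2$, for some $c\ne0$, as a combination of at most $2T-2$ elements of $F$. But this vector has $2T$ nonzero marker coordinates, and each element of $F$ has at most one. This is a contradiction.

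\emph{The sketches look alike.} The rows of a sparse-Bernoulli matrix $\R$ are independent, and each is nonzero with probability at most $\gamma$. With probability at least $1-2\gamma^{T\ell}$, each copy has a zero row among its $T\ell$ group coordinates. Flipping the corresponding bit exchanges even and odd vertices without changing $\R^\top\x$. For such $\R$, the vector $\R^\top\x$ has the same law under $P_1$ and $P_2$.

The two laws of the entire dataset are therefore within $2L\gamma^{T\ell}$ in total variation. The two success events are disjoint, so $4/3\le1+2L\gamma^{T\ell}$.
\end{proof}

We have $T\ell\ge T\log(K/T)-4T$ and $\lceil d\rceil\le T\log(K/T)+4.5T$. Theorems~\ref{thm:main}(b) and \ref{thm:lower} therefore combine as follows.

\begin{cor}
Fix $K\ge10T$, $p\ge3T\log(K/T)$, $m\ge\lceil d\rceil$ and $0<\epsilon\le1/(4K)$. Let $n^*(\gamma)$ be the least number of sketches with which some estimator achieves error $\epsilon$ with probability $2/3$, for every dictionary and every noiseless distribution. For all sufficiently small $\gamma$,
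\[
\tfrac16\,\gamma^{-T\log(K/T)+4T}\le n^*(\gamma)\le\gamma^{-T\log(K/T)-5T}.
\]
The same bounds hold for the least number of distinct matrices.
\end{cor}

Since $\TV(P_1,P_2)=1/2$, the example also shows that the exponent in \eqref{eq:tv} is optimal up to $O(T)$ for pairs of dictionaries in this range.

As a final note, an arbitrary minimizer of the CK-SVD objective \eqref{eq:cksvd} does not attain these bounds. Let $T=1$, and draw signals uniformly from the $K$ atoms $\mathbf e_0,\mathbf e_0+\mathbf e_1,\dots,\mathbf e_0+\mathbf e_{K-1}$. Unless rows $1,\dots,K-1$ of $\R$ are all nonzero, $\mathbf e_0$ has the same sketch as another atom. So with probability at least $1-n\gamma^{K-1}$, a dictionary that omits $\mathbf e_0$ has zero cost. Ruling it out requires the exponent $K-1$, whereas Theorem~\ref{thm:main}(b) needs at most $\log K+3$.

Several questions remain open. For fixed $\gamma$, the exponent in Theorem~\ref{thm:main}(a) is about twice that of the lower bound, and Theorem~\ref{thm:noise} has a larger base and exponent. The hard instance uses linearly dependent atoms and dependent coefficients, so restricted models may be much easier. Finally, our estimators search over dictionaries, and we give no polynomial-time implementation.

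\end{document}
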